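# Deep Constant Function Market Makers with Small Fees Minimize Long-Run MEV among Walrasian Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much maximal extractable value (MEV) an exchange must expose if it has to find the Walrasian allocation from transactions alone. Truthful users with smooth preferences arrive from a fixed distribution and leave if they are censored. One risk-neutral builder with unlimited capital builds a fraction $\alpha<1$ of the blocks. We give an explicit lower bound on its long-run profit. The bound covers all mechanisms that are asymptotically Walrasian on economies satisfying the weak axiom at equilibrium. Every smooth, concave, full-range constant function market maker attains it in the limit of large depth $\lambda$ and small fee $\gamma$, provided $\gamma\lambda\to\infty$. This holds for any number of assets and for every economy, share and valuation. In a nondegenerate economy where the builder values assets at equilibrium prices, the bound is of order $\alpha^2$, while per-block batch auctions and deep fee-less pools expose at least order $\alpha$. If users also share a utility homogeneous of degree one, an optimal builder facing the optimal pools costs them welfare of order $\alpha$.

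## 1 Introduction

Mazorra and Della Penna [1] study a constant function market maker (CFMM) that serves a stream of utility maximizing traders, and they compute the advantage of a builder who cannot read transactions. They leave open what an informed builder does to welfare and to the price, and which variations of a CFMM would do better. Behind these questions lies a more basic one. How much MEV is caused by the CFMM, and how much would be present in any exchange?

We answer it in a long-run version of their model, with truthful users and one strategic builder. The builder has a share $\alpha<1$ of the blocks and values assets at a vector $v$. Write $z(\theta,p)$ for the excess demand of a user of type $\theta$, and $\mathcal D$ for the arrival intensity of types. Among mechanisms that learn the Walrasian allocation, in the sense of Definition 2.1, the least possible MEV per block is
$$M_\alpha=\sup_p\int\big[\alpha\,(v\cdot z(\theta,p))^+-v\cdot z(\theta,p)\big]\,d\mathcal D(\theta).$$
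An ordinary constant product pool with depth $\lambda$ and fee $\lambda^{-1/2}$ attains this value as $\lambda\to\infty$ (Theorem 3.1). Within this class, no use of batching, sequencing rules, randomness or memory improves on it.

In a nondegenerate economy, with $v$ the equilibrium price, $M_\alpha\sim\kappa\alpha^2$ for an explicit $\kappa>0$. The Walrasian batch auction of [1] exposes at least order $\alpha$, so for small shares the pool is better by an unbounded factor. For a common homogeneous utility, the same constant $\kappa$ gives a minimax bound for all welfare-optimal mechanisms, Walrasian or not (Theorem 3.4). Section 4 describes the price and the welfare that an optimal builder produces, and shows that a tip of order $\alpha$ removes the distortion in nondegenerate economies. All results concern long-run averages in a stationary economy, and we give no rate in $\lambda$.

The closest work on MEV-resistant exchange treats a single block. It includes verifiable sequencing [2], batch market makers [3, 4, 5] and attacks on batch auctions [6]. Shi, Zhang, Chung and Li [7] construct a two-asset market maker that is strategy-proof for builders who cannot censor. They also show that, with censorship and finite block space, no nontrivial mechanism is both truthful for users and strategy-proof for a builder who trades. We know of no earlier result that determines how much must be conceded to a censoring builder, or that identifies a mechanism conceding no more.

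Several ingredients are borrowed. Withholding one side of the order flow over consecutive blocks appears in [8]. Deviations that look like honest play in another environment are the basis of credible auctions [9]. Paying a second-order cost to move a price for a first-order gain is the idea behind settlement manipulation [10]. It is known that fees make small sandwiches unprofitable [11]. Our stability condition comes from Arrow, Block and Hurwicz [12]. For convergence of CFMM trading between two agents without a builder, see [13].

## 2 Preliminaries

### 2.1 Exchange economies

There are $l\ge2$ assets. Let $P$ be the open price simplex and $|\cdot|$ the $\ell^1$ norm. For numbers and vectors we write $y=y^+-y^-$.

Utilities belong to a fixed finite family. Each $U:\mathbb R^l_{++}\to\mathbb R$ in it is concave and $C^2$, with $\nabla U\gg0$ and with Hessian negative definite on $\nabla U^\perp$. The sets $\{x:U(x)\ge U(x_0)\}$ are closed in $\mathbb R^l$. The family may consist of a single function, as in [1].

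A **type** is a pair $\theta=(U,\Delta)$ with endowment $\Delta\gg0$. Its demand at price $p$ is $\zeta(\theta,p)$, and $z=\zeta-\Delta$. We use the following standard facts [14, Ch. 2]. The map $z$ is $C^1$ in $(\Delta,p)$ and homogeneous of degree zero in $p$, and $p\cdot z=0$. If $z(\theta,p)=0$, then $D_pz(\theta,p)$ is symmetric and $w\cdot D_pz(\theta,p)w<0$ for all $w$ not proportional to $p$.

An **economy** is a nonzero finite measure $\mathcal D$ on types with compact support. Its mass is $N$, and $Z(p)=\int z(\theta,p)\,d\mathcal D$. It is **stable** if some $p^\star\in P$ satisfies
$$Z(p^\star)=0,\qquad p^\star\cdot Z(p)>0\quad\text{for all }p\in P\setminus\{p^\star\}.$$
This is the weak axiom of revealed preference at equilibrium, and it holds under gross substitutes [12]. For a stable economy we put
$$z^\star(\theta)=z(\theta,p^\star),\qquad J=-DZ(p^\star),\qquad \mathrm{Wf}=\int U(\zeta(\theta,p^\star))\,d\mathcal D .$$
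Note that $Jp^\star=J^{\top}p^\star=0$. A stable economy is **nondegenerate** if $u\cdot Ju>0$ for all $u$ not proportional to $p^\star$, and $z^\star\neq0$ on a set of positive measure.

An economy is **homogeneous** if all users share one $U$, homogeneous of degree one. Then $Z$ is the excess demand of a single user with endowment $\bar\Delta=\int\Delta\,d\mathcal D$. So the economy is stable, $J$ is symmetric, and nondegeneracy just says that there is trade at equilibrium. We scale $U$ so that $\nabla U(\bar\Delta)=p^\star$, and extend it by zero to the boundary of the orthant. Then $U(x)\le p^\star\cdot x$, with equality exactly on the ray through $\bar\Delta$. Hence $\mathrm{Wf}=p^\star\cdot\bar\Delta$ is the largest feasible welfare per block.

### 2.2 Mechanisms and constant function market makers

In each period a Poisson number of users arrive, with mean $N$. Their types have law $\mathcal D/N$, their arrival times are uniform, and all these variables are independent. Each user submits its type as a transaction. One block is built per period, and block space is unlimited. An honest builder lists all transactions in order of arrival.

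A **mechanism** $\mathcal M$ has initial reserves $R_0$. It assigns a net trade $y\ge-\Delta$ to each transaction, as a possibly random function of the blocks so far. The sum of all net trades may never exceed $R_0$. The mechanism cannot tell who owns a transaction. It may accept other messages, such as plain swaps, which users do not send.

For a quantity $a_i$ attached to each user, let
$$\langle a\rangle_T=\frac1T\,\mathbb E\sum_{i\text{ arriving in periods }1,\dots,T}a_i .$$

**Definition 2.1.** For stable $\mathcal D$ and honest builders, let $\mathrm{err}(\mathcal M,\mathcal D)=\limsup_T\langle|y-z^\star|\rangle_T$. A sequence of mechanisms is **Walrasian** if $\mathrm{err}(\mathcal M_n,\mathcal D)\to0$ for every stable $\mathcal D$.

The same sequence must serve all stable economies, so it has to learn the price from the blocks.

**Definition 2.2.** Let $C:\mathbb R^l_{++}\to\mathbb R$ be concave and $C^1$ with $\nabla C\gg0$, and fix $r_0\gg0$. We assume **full range**, meaning that $\mathcal K=\{C\ge C(r_0)\}$ is closed in $\mathbb R^l$. Put $\mathcal S=\{C=C(r_0)\}$ and $\varphi=\nabla C/|\nabla C|$.

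The **pool** with depth $\lambda\ge1$ and fee $\gamma\in[0,\frac12]$ starts with reserves $\lambda r_0$. At reserves $\lambda r$ it quotes the price $\varphi(r)$ and accepts a net trade $y$ if
$$r'=r+\frac{(1-\gamma)y^--y^+}{\lambda}\in\mathcal S .$$
The reserves become $\lambda r'$, and the fee $\gamma y^-$ is paid out to the liquidity providers. Transactions are executed in order, and a type $\theta$ receives the accepted trade $y(\theta,r)$ that maximizes its utility. Plain swaps are also allowed.

This is the usual acceptance rule with fees [15]. All weighted geometric means satisfy the assumptions.

### 2.3 Long-run extractable value

One strategic builder, from now on *the builder*, builds the blocks selected by a stationary ergodic $0$–$1$ sequence with mean $\alpha$. This schedule is independent of the users. The other blocks are built honestly.

The builder may submit finitely many transactions of its own in every period, and has the capital to settle them. In its own blocks it reads all transactions and may censor and reorder them. As in [1], a censored user keeps its endowment, so it has $y=0$.

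**Definition 2.3.** Let $Y_T\in\mathbb R^l$ be the builder's total net trade in the first $T$ periods. For a valuation $v\gg0$,
$$\mathrm{MEV}_\alpha(\mathcal M;\mathcal D,v)=\sup_{\text{strategies}}\ \limsup_{T\to\infty}\frac{\mathbb E[v\cdot Y_T]}{T}.$$

## 3 The least extractable value

### 3.1 Optimality of deep pools

For $0\le\alpha\le1$ define
$$m_\alpha(p)=-v\cdot Z(p)+\alpha\int(v\cdot z(\theta,p))^+d\mathcal D,\qquad M_\alpha(\mathcal D,v)=\sup_{p\in P}m_\alpha(p).$$

**Theorem 3.1.** Let $\mathcal D$ be any economy, $v\gg0$ and $0\le\alpha<1$. Fix $C$ and $r_0$ as in Definition 2.2, and let $\mathcal C_n$ be pools with $\lambda_n\to\infty$ and $\gamma_n\to0$.

1. Every Walrasian sequence satisfies $\liminf_n\mathrm{MEV}_\alpha(\mathcal M_n;\mathcal D,v)\ge M_\alpha(\mathcal D,v)$.
2. The sequence $\mathcal C_n$ is Walrasian. In a stable economy with honest builders, the long-run average distance of the quoted price from $p^\star$ also tends to zero.
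3. If $\gamma_n\lambda_n\to\infty$, then $\mathrm{MEV}_\alpha(\mathcal C_n;\mathcal D,v)\to M_\alpha(\mathcal D,v)$. This remains true if the builder knows the whole future and controls the order of every block.

The proofs are in the appendix. The two terms of $m_\alpha$ describe the attack behind part 1. In every period the builder submits enough artificial demand to make $p$ the equilibrium price, which gives it the net trade $-Z(p)$. In its own blocks, it also removes each user whose trade at $p$ has positive value and puts an identical transaction of its own in that place. The mechanism sees an honest run of another economy, and must serve it.

For part 3, changing the price of a deep pool by a fixed amount costs fees of order $\gamma\lambda$. The builder therefore does best to keep the price nearly constant over many blocks. During such a stretch, users in the honest blocks trade at that price too, and the builder bears the cost.

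**Observation**: Suppose a censored user keeps trying for $k$ periods in total, and the schedule is i.i.d. and known $k$ periods ahead. Then Theorem 3.1 holds with $M_{\alpha^k}$. Indeed, a user can be excluded exactly when all its $k$ blocks belong to the builder, and these events form a stationary ergodic sequence with mean $\alpha^k$. The attack replaces only such users. In Lemma A.3, one bounds by $b$ the scores of users arriving in the last $k$ periods of each window.

### 3.2 Small shares and batch auctions

For a nondegenerate economy, let
$$\kappa=\max_{u\in\mathbb R^l}\Big[\int(u\cdot z^\star)^+d\mathcal D-u\cdot Ju\Big]>0 .$$

**Proposition 3.2.** If $\mathcal D$ is nondegenerate, then as $\alpha\to0$ both $M_\alpha(\mathcal D,p^\star)$ and $\inf_{v\in P}M_\alpha(\mathcal D,v)$ equal $\kappa\alpha^2+o(\alpha^2)$.

The **batch auction** holds no reserves and assigns to each block a Walrasian allocation of its transactions.

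**Proposition 3.3.** Let $\mathcal D$ be any economy and $v\gg0$.

1. The batch auction has $\mathrm{MEV}_\alpha\ge\alpha M_1$.
2. Suppose $M_1>0$, $\lambda_n\to\infty$ and $\gamma_n\lambda_n$ is bounded. Then $\liminf_n\mathrm{MEV}_\alpha(\mathcal C_n)\ge c\alpha$ for some $c>0$ independent of $\alpha$. For fee-less pools one can take $c=M_1$.

Together, these propositions show that the condition $\gamma_n\lambda_n\to\infty$ is necessary for the conclusion of Theorem 3.1(3) to hold for all shares.

**Example**: Let $U(x_1,x_2)=\sqrt{x_1x_2}$, with endowments $(a,b)$ and $(b,a)$ equally likely and $a>b$. Take $v=p^\star=(\frac12,\frac12)$. The gains from trade per block are $G=\frac N2(\sqrt a-\sqrt b)^2$. At relative price $q=p_1/p_2$, the first type has $v\cdot z=(q-1)(aq-b)/4q$, and the second has the same expression with $a$ and $b$ exchanged. Maximizing over $q$ gives
$$M_\alpha=\frac N8\Big(\sqrt{a+(1-\alpha)b}-\sqrt{b+(1-\alpha)a}\Big)^2,\qquad M_1=\frac G4 .$$
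For $\alpha=0.1$ and $b/a\to0$, the optimal pools expose about $0.066\%$ of $G$. The batch auction exposes at least $2.5\%$ of $G$, however large the blocks are.

### 3.3 Arbitrary mechanisms and closed economies

A mechanism might try to escape the lower bound by making transfers between types, or by giving up some welfare. For a homogeneous economy with honest builders, define its welfare loss as
$$\mathrm{Loss}(\mathcal M,\mathcal D)=\limsup_T\big(\mathrm{Wf}-\langle U(\Delta+y)\rangle_T\big).$$

**Theorem 3.4.** Let $\mathcal D$ be homogeneous and nondegenerate, and let $\varepsilon>0$. For all sufficiently small $\alpha$ there are economies $\mathcal D_1,\mathcal D_2$ between $(1-\frac\alpha2)\mathcal D$ and $\mathcal D$, with equilibrium prices $v_1,v_2$, such that every mechanism satisfies
$$\max_{k=1,2}\mathrm{MEV}_\alpha(\mathcal M;\mathcal D_k,v_k)\ \ge\ (\kappa-\varepsilon)\alpha^2-\alpha\,\mathrm{Loss}(\mathcal M,\mathcal D).$$
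For these two economies, $\kappa$ cannot be replaced by a larger constant.

Here the mechanism need not be Walrasian, truthful or individually rational, and it may depend on $\mathcal D$ and $\alpha$. To remove MEV in both economies, it must cost users welfare of order $\alpha$ in $\mathcal D$ even when nobody attacks.

The builder does not need an outside market either. Define $\mathrm{MEV}^{\min}_\alpha$ as in Definition 2.3, with $\min_jY_{T,j}$ in place of $v\cdot Y_T$. It measures how fast the builder can accumulate all assets at once.

Call a sequence of mechanisms **adaptive** if the following holds for every finite list of stable economies, with repetitions allowed. When the economies take turns cyclically for $T_0$ periods each, the long-run error relative to the current equilibrium satisfies $\lim_n\limsup_{T_0\to\infty}\mathrm{err}=0$.

**Proposition 3.5.** For every economy and $\alpha<1$, every adaptive sequence satisfies
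$$\liminf_n\mathrm{MEV}^{\min}_\alpha(\mathcal M_n)\ge\inf_{v\in P}M_\alpha(\mathcal D,v).$$
The pools of Theorem 3.1(3) are adaptive and attain this value in the limit.

In a nondegenerate economy this value is again $\kappa\alpha^2+o(\alpha^2)$, by Proposition 3.2.

## 4 Welfare and price under an informed builder

In this section $\alpha<1$ and $\mathcal C_n$ are the pools of Theorem 3.1(3). Strategies $\sigma_n$ against them are **asymptotically optimal** if the $\liminf_T$ of their expected average payoff is within $o(1)$ of the best long-run payoff as $n\to\infty$. The proof of Theorem 3.1 provides such strategies.

Let $\pi_i$ be the price quoted just before user $i$ trades, or at the start of its block if it is censored. Let $Q$ be the set of maximizers of $m_\alpha$. For a set $E$ of types, put
$$\mathrm{Wf}_\alpha(p,E)=\int U(\zeta(\theta,p))\,d\mathcal D-\alpha\int_E\big[U(\zeta(\theta,p))-U(\Delta)\big]d\mathcal D .$$

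**Theorem 4.1.** For every economy and $v\gg0$, the set $Q$ is nonempty and compact. Under any asymptotically optimal strategies,
$$\lim_n\limsup_T\langle\operatorname{dist}(\pi,Q)\rangle_T=0 .$$
As $T\to\infty$ and then $n\to\infty$, all limit points of the users' welfare $\langle U(\Delta+y)\rangle_T$ lie between
$$\inf_{p\in Q}\mathrm{Wf}_\alpha\big(p,\{v\cdot z(\cdot,p)\ge0\}\big)\quad\text{and}\quad\sup_{p\in Q}\mathrm{Wf}_\alpha\big(p,\{v\cdot z(\cdot,p)>0\}\big).$$

If $Q$ is a single point, the average price converges to it. If in addition almost no type has $v\cdot z=0$ there, the two bounds agree and give the welfare exactly.

**Corollary 4.2.** Let $\mathcal D$ be nondegenerate and $v=p^\star$. There are $c,c'>0$ such that, for small $\alpha>0$, every $p\in Q$ satisfies $c\alpha\le|p-p^\star|\le c'\alpha$. If $\mathcal D$ is also homogeneous, all limit points of the users' welfare lie in $[\mathrm{Wf}-c'\alpha,\ \mathrm{Wf}-c\alpha]$.

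Thus MEV keeps the price away from equilibrium, however deep the pool is. The builder's profit also understates the damage, since it gains order $\alpha^2$ while users lose order $\alpha$. In the example, users lose $\alpha G/2+O(\alpha^2)$.

This gap suggests paying the builder for inclusion. Suppose each included user pays a tip $\tau$ to whoever builds its block, and tips are added to the builder's payoff. The tip is paid in a separate token, and we assume it affects neither demand nor participation.

**Proposition 4.3.** Let $\mathcal D$ be nondegenerate and $v=p^\star$. There is $c>0$ such that, for small $\alpha>0$ and any $\tau\ge c\alpha$, all asymptotically optimal strategies satisfy $\lim_n\limsup_T\langle|y-z^\star|\rangle_T=0$.

In the batch auction, by contrast, the attack of Proposition 3.3 beats honest building whenever $\tau<M_1/N$, however small $\alpha$ is.

## 5 Future Work

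We let the horizon grow before the depth, so the cost of the pool's initial mispricing is averaged away. If the economy changes at a fixed speed, depth also increases losses to stale quotes [16], and the best mechanism remains to be found. Strategic users and competition between several builders are also outside the model. Finally, the attack relies on reading transactions. It would be useful to know the least MEV when encryption hides only part of their content.

## A Appendix

We use two elementary facts throughout. First, for $w\gg0$ and $y\ge-\Delta$,
$$w\cdot y\ge w_{\min}|y|-2\,w\cdot\Delta. \tag{1}$$

Second, let $\theta$ range over a compact set. The bundles $x$ with $|x-\Delta|\le B$ and $U(x)\ge U(\Delta)$ then lie in a compact subset of $\mathbb R^l_{++}$. On this subset, the coordinates of $\nabla U/|\nabla U|$ are bounded away from zero. In particular,
$$|z(\theta,p)|\to\infty\quad\text{as }p\to\partial P,\text{ uniformly in }\theta. \tag{2}$$

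**Lemma A.1.** Let $\mathcal D$ be an economy and $p\in P$. For all large $K$ there is a type $\theta_K$ such that $\mathcal D+K\delta_{\theta_K}$ is stable with equilibrium $p$.

*Proof.* Choose $U$ in the family and a bundle $x_0$ demanded at $p$ by some type with utility $U$. Put $\Delta_K=x_0+Z(p)/K$ and $\theta_K=(U,\Delta_K)$. Since $p\cdot Z(p)=0$, this type demands $x_0$ at $p$. So $Z'=Z+Kz(\theta_K,\cdot)$ vanishes at $p$.

The limiting type $(U,x_0)$ does not trade at $p$. By continuity there are $c>0$ and a closed ball $O\subset P$ around $p$ such that $w\cdot D_qz(\theta_K,q)w\le-c|w|^2$ for $q\in O$, $\mathbf 1\cdot w=0$ and large $K$. Let $\Lambda$ be a Lipschitz constant of $Z$ on $O$. For $q\in O$, Walras' law gives
$$p\cdot Z'(q)=-(q-p)\cdot\big(Z'(q)-Z'(p)\big)\ge(cK-\Lambda)|q-p|^2 .$$

Next we claim that, for some $\eta>0$ and all large $K$, $p\cdot z(\theta_K,q)\ge\eta$ for every $q\notin O$. Otherwise there are $K_j\to\infty$ and $q_j\notin O$ whose demands $x_j$ satisfy $\limsup p\cdot x_j\le p\cdot x_0$. We also have $U(x_j)\ge U(\Delta_{K_j})\to U(x_0)$. Every limit point of the bounded sequence $x_j$ is thus affordable at $p$ and as good as $x_0$, so it equals $x_0$. But $q_j$ is proportional to $\nabla U(x_j)$, so $q_j\to p$, a contradiction.

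Hence $p\cdot Z'(q)\ge K\eta-\int p\cdot\Delta\,d\mathcal D>0$ outside $O$ for large $K$. $\square$

**Proof 3.1(1)**: Fix $p\in P$ and a measurable set $E$ of types, and let $\mathcal A=K\delta_{\theta_K}$ be given by Lemma A.1. Define the strategy $\sigma(p,E)$ as follows.

- In every period, submit an independent Poisson sample of transactions with intensity $\mathcal A$, at uniform times.
- In each of the builder's own blocks, replace every user with type in $E$ by a transaction of the same type in the same position.

The blocks have exactly the law of an honest run of $\mathcal D+\mathcal A$. The builder's transactions have mean measure $\mathcal A+\alpha\mathcal D|_E$ per period. If each received $z(\theta,p)$, its expected net trade per period would be
$$Y(p,E)=-Z(p)+\alpha\int_Ez(\theta,p)\,d\mathcal D .$$
The error on its transactions is at most the error on all transactions. Therefore
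$$\liminf_T\frac{\mathbb E[v\cdot Y_T]}T\ge v\cdot Y(p,E)-|v|\,\mathrm{err}(\mathcal M_n,\mathcal D+\mathcal A).$$
For $E=\{v\cdot z(\cdot,p)>0\}$ we have $v\cdot Y(p,E)=m_\alpha(p)$. Let $n\to\infty$ and take the supremum over $p$. $\square$

**Lemma A.2.** Let $\Theta_0$ be a compact set of types.

1. For every $B$ there is a compact $\mathcal S_B\subset\mathcal S$, independent of $\lambda$ and $\gamma$, such that $|y(\theta,r)|>B$ for $\theta\in\Theta_0$ and $r\notin\mathcal S_B$.
2. If $\lambda_n\to\infty$ and $\gamma_n\to0$, then $y_n(\theta,r)\to z(\theta,\varphi(r))$ uniformly for $\theta\in\Theta_0$ and $r$ in compact subsets of $\mathcal S$.

*Proof.* Relax the user's constraint to $r'\in\mathcal K$. The map $y\mapsto(1-\gamma)y^--y^+$ is concave in each coordinate, so this is a convex problem satisfying Slater's condition. Its unique solution has $r'\in\mathcal S$, and $x=\Delta+y$ satisfies $U(x)\ge U(\Delta)$. The optimality conditions say that
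$$\nabla U(x)\text{ is proportional to some }q\text{ with }(1-\gamma)\varphi(r')\le q\le\varphi(r'). \tag{3}$$
Each $s\in\mathcal S$ minimizes the linear form $\varphi(s)$ on $\mathcal K$. Since $\lambda(r-r')=y+\gamma y^-$, this gives
$$\varphi(r)\cdot(y+\gamma y^-)\le0\le\varphi(r')\cdot(y+\gamma y^-). \tag{4}$$

For part 1, suppose $|y|\le B$. Then $x$ lies in a fixed compact subset of $\mathbb R^l_{++}$. By (3), all coordinates of $\varphi(r')$ exceed some $c_B>0$. From $\varphi(r')\cdot r'\le\varphi(r')\cdot r_0$ we get $|r'|\le|r_0|/c_B$, and so $|r|\le|r_0|/c_B+B$. As $\mathcal S$ is closed, this bound defines a compact set.

For part 2, let $(\theta_n,r_n)\to(\theta,r)$. By (4) and (1) the trades $y_n$ are bounded, so $r_n'\to r$. For any limit point $y$ we have $\Delta+y\gg0$. By (3), $\nabla U(\Delta+y)$ is proportional to $\varphi(r)$, and by (4), $\varphi(r)\cdot y=0$. Hence $y=z(\theta,\varphi(r))$. $\square$

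**Proof 3.1(2)**: Let $\mathcal D$ be stable, and set
$$g_n(r)=\int p^\star\cdot y_n(\theta,r)\,d\mathcal D,\qquad h_n(r)=\int\big(|y_n(\theta,r)-z^\star(\theta)|+|\varphi(r)-p^\star|\big)\,d\mathcal D .$$
We claim that for each $\varepsilon>0$ there is $A$ such that $h_n\le\varepsilon+Ag_n$ on $\mathcal S$ for all large $n$.

Take $B$ large. Outside $\mathcal S_B$, the first integrand is at least $p^\star_{\min}|y_n|/2$ by (1), and the second is at most $2|y_n|$. So any $A\ge4/p^\star_{\min}$ works there. On $\mathcal S_B$, the two functions converge uniformly to continuous limits $g=p^\star\cdot Z\circ\varphi$ and $h$. By stability, $g\ge0$, and $h=0$ wherever $g=0$. Compactness gives $h\le\varepsilon/2+Ag$ for large $A$, which proves the claim.

With honest builders, each user's type is independent of the state it meets and of the number of users. The net trades sum to at most $R_0$. Hence
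$$\big\langle|y-z^\star|+|\varphi(r)-p^\star|\big\rangle_T\le\varepsilon+A\langle p^\star\cdot y\rangle_T\le\varepsilon+\frac{A\,p^\star\cdot R_0}{T}. \tag{5}$$
Let $T\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. $\square$

The next lemma is the main estimate. We state it for general scores because Section 4 needs them. Let $\Phi_T$ be the vector of fees paid in the first $T$ periods, and let $\pi_i$ be as in Section 4.

**Lemma A.3.** Let $\alpha<1$, $\gamma_n\to0$ and $\gamma_n\lambda_n\to\infty$. Let $f(\theta,p,y)$ and $g(\theta,p)$ be continuous for $\theta\in\operatorname{supp}\mathcal D$, $p\in P$ and $\Delta+y\gg0$. Assume $f\le b-c|y|$ and $g\le b$, with $b,c>0$. Give user $i$ the score $f(\theta_i,\pi_i,y_i)$ if it is included and $g(\theta_i,\pi_i)$ if it is censored. Writing $z=z(\theta,p)$, put
$$F(p)=\int\Big[(1-\alpha)f(\theta,p,z)+\alpha\max\{f(\theta,p,z),g(\theta,p)\}\Big]d\mathcal D .$$
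Then, even for the stronger builder of Theorem 3.1(3),
$$\limsup_n\ \sup_{\text{strategies}}\ \limsup_T\Big(\langle\text{score}\rangle_T-\frac{\mathbb E[v\cdot\Phi_T]}T\Big)\le\sup_PF .$$

*Proof.* *Fees pay for path length.* A trade that raises the reserve of an asset by $s$ pays at least $\gamma_ns$ of that asset in fees. The total decrease of a reserve is at most its total increase plus its initial value. Let $L_T$ be the length of the path of $r$, that is, the sum of $|r'-r|$ over all trades. Then
$$v\cdot\Phi_T\ge\Gamma_n(L_T-|r_0|),\qquad\Gamma_n=\tfrac12v_{\min}\gamma_n\lambda_n\to\infty. \tag{6}$$

*Windows.* Let $F^*=\sup F$, which is finite, and fix $\varepsilon>0$. Choose $B$ with $N(b-(1-\alpha)cB)\le F^*$. Let $\mathcal S'$ be the compact set of points of $\mathcal S$ within distance $1$ of $\mathcal S_B$.

Consider a window of $H$ consecutive periods, containing $k$ users. Define $G(p)$ by summing $f(\theta,p,z)$ over the users of honest periods and $\max\{f(\theta,p,z),g(\theta,p)\}$ over the users of the builder's periods. Define $G_\infty$ by summing $b-cB$ over the former and $b$ over the latter. Put
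$$G^*=\max\Big\{G_\infty,\ \max_{p\in\varphi(\mathcal S')}G(p)\Big\}.$$
This variable is integrable and depends only on the arrivals and the schedule.

By the ergodic theorem, $G(p)/H\to F(p)$ and $G_\infty/H\to N(b-(1-\alpha)cB)$ in $L^1$. The summands are uniformly continuous on $\operatorname{supp}\mathcal D\times\varphi(\mathcal S')$. Using a finite net of prices, we can therefore fix $H$ so that $\mathbb EG^*\le H(F^*+\varepsilon)$.

*A pathwise bound.* By Lemma A.2(2) there is $\eta\in(0,1)$ with the following property for large $n$. If $r\in\mathcal S'$, and $r_1\in\mathcal S$ is within $\eta$ of $r$, then
$$f(\theta,\varphi(r_1),y_n(\theta,r_1))\le f(\theta,\varphi(r),z(\theta,\varphi(r)))+\varepsilon,\qquad g(\theta,\varphi(r_1))\le g(\theta,\varphi(r))+\varepsilon .$$
Let $r$ be the state at the start of the window, and $L$ the length of the path during it. There are three cases.

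- If $L<\eta$ and $r\in\mathcal S'$, the total score is at most $G(\varphi(r))+\varepsilon k$.
- If $L<\eta$ and $r\notin\mathcal S'$, the path avoids $\mathcal S_B$. Every user of an honest period then has $|y|>B$, so the total score is at most $G_\infty$.
- If $L\ge\eta$, the total score is at most $bk$.

In every case,
$$\text{total score}-\Gamma_nL\ \le\ G^*+\varepsilon k+(bk-G^*-\Gamma_n\eta)^+ .$$
The right side does not depend on the strategy, and the expectation of its last term tends to zero as $n\to\infty$.

Sum over consecutive windows and use (6). An incomplete final window contributes at most $bNH$ in expectation. The quantity in the lemma is thus at most $F^*+\varepsilon+\varepsilon N$. $\square$

**Proof 3.1(3)**: Assets are conserved, so $Y_T+\sum_iy_i+\Phi_T+R_T=R_0$, where $R_T\ge0$ is the final reserve. Hence
$$v\cdot Y_T\le v\cdot R_0-\sum_iv\cdot y_i-v\cdot\Phi_T. \tag{7}$$
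Apply Lemma A.3 with $f=-v\cdot y$ and $g=0$, which is allowed by (1). Then $F=m_\alpha$, so $\limsup_n\mathrm{MEV}_\alpha\le M_\alpha$. Parts 1 and 2 give the reverse inequality. $\square$

**Proof 3.2**: First let $v=p^\star$. Then
$$m_\alpha(p)=\alpha\int(p^\star\cdot z)^-d\mathcal D-(1-\alpha)\,p^\star\cdot Z(p).$$
The integral is at most $\int p^\star\cdot\Delta\,d\mathcal D$. By stability, (1) and (2), the function $p^\star\cdot Z$ is bounded away from zero outside each neighbourhood of $p^\star$. So the set $\{m_\alpha\ge0\}$ shrinks to $p^\star$ as $\alpha\to0$.

Write $\delta=p^\star-p$. Walras' law gives $p^\star\cdot z(\theta,p)=\delta\cdot z(\theta,p)$, and so
$$m_\alpha(p)=\alpha\int(\delta\cdot z^\star)^+d\mathcal D-\delta\cdot J\delta+o(|\delta|^2)+O(\alpha|\delta|^2).$$
By nondegeneracy there is $c_1$ such that, for small $\alpha$,
$$m_\alpha(p)\ge0\quad\Longrightarrow\quad|p-p^\star|\le c_1\alpha. \tag{8}$$
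The expression defining $\kappa$ is unchanged when a multiple of $p^\star$ is added to $u$, so we may impose $\mathbf 1\cdot u=0$. Substituting $\delta=\alpha u$ gives $M_\alpha(\mathcal D,p^\star)=\kappa\alpha^2+o(\alpha^2)$.

It remains to bound $M_\alpha(\mathcal D,v)$ from below, uniformly in $v\in P$. Let $u$ attain $\kappa$, with $\mathbf 1\cdot u=0$. Uniformly for $v$ near $p^\star$,
$$\frac{m_\alpha(v-\alpha u)+m_\alpha(v+\alpha u)}2=\alpha^2\Big[\frac12\int|u\cdot z(\theta,v)|\,d\mathcal D+u\cdot DZ(v)u+o(1)\Big].$$
Since $\int z^\star d\mathcal D=0$, the first two terms in the bracket sum to $\kappa$ at $v=p^\star$. So they exceed $\kappa-\varepsilon$ on a neighbourhood of $p^\star$.

For $v$ outside that neighbourhood, take $p=(v+p^\star)/2$. Then $m_\alpha(p)\ge-v\cdot Z(p)=p^\star\cdot Z(p)$, which is bounded below by a positive constant. $\square$

**Proof 3.3**: Fix $p\in P$. Consider the users of a period with $v\cdot z(\theta_i,p)<0$, and let $X$ be the sum of $-v\cdot z(\theta_i,p)$ over them. Then $\mathbb EX=m_1(p)$.

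For part 1, the builder keeps only these users in its own blocks. If there are any, it applies Lemma A.1 to their counting measure and adds $K$ copies of $\theta_K$. The unique equilibrium of the block is then $p$, and the builder earns $X$. Take the supremum over $p$.

For part 2, let $\gamma_n\lambda_n\le\Gamma$ and choose $p$ with $m_1(p)>0$. Let $r_p,r_v\in\mathcal S$ minimize $p\cdot r$ and $v\cdot r$ on $\mathcal K$, so that $\varphi(r_p)=p$. Consider the block that swaps the reserves to $\lambda_nr_p$, executes only the users above, and swaps the reserves to $\lambda_nr_v$.

This block does not increase the $v$-value of the reserves. The two swaps cost at most $h=2\Gamma\,v\cdot(r_p+r_v)$ in fees. So the builder earns at least
$$X_n=-\sum_iv\cdot(y_i+\gamma_ny_i^-)-h .$$
This quantity does not depend on the earlier state, and it tends to $X-h$ by Lemma A.2(2). The builder uses this block when $X_n>0$ and builds honestly otherwise. By Fatou's lemma,
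$$\liminf_n\mathrm{MEV}_\alpha\ge\alpha\,\mathbb E(X-h)^+ .$$
The expectation is positive because a nonzero compound Poisson variable is unbounded. If $\Gamma=0$ it equals $m_1(p)$, and we take the supremum over $p$. $\square$

**Proof 3.4**: Put $e=\bar\Delta/(p^\star\cdot\bar\Delta)$, so that $z^\star=(p^\star\cdot\Delta)e-\Delta$. Let $u$ attain $\kappa$, normalized by $u\cdot e=0$. Let $E_1=\{u\cdot z^\star>0\}$, let $E_2$ be its complement, and set
$$V=\int_{E_1}z^\star d\mathcal D=-\int_{E_2}z^\star d\mathcal D .$$
The function $w\mapsto w\cdot V-w\cdot Jw$ lies below the one defining $\kappa$ and agrees with it at $u$, so it is also maximized at $u$. Hence $V=2Ju$ and $\kappa=u\cdot V/2$.

Define
$$\mathcal D_1=\mathcal D-\tfrac\alpha2\mathcal D|_{E_2},\qquad\mathcal D_2=\mathcal D-\tfrac\alpha2\mathcal D|_{E_1}.$$
Their excess demands at $p^\star$ are $\alpha Ju$ and $-\alpha Ju$. Normalize their equilibrium prices $w_k$ by $w_k\cdot e=1$. The implicit function theorem gives $w_1=p^\star+\alpha u+o(\alpha)$ and $w_2=p^\star-\alpha u+o(\alpha)$.

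In $\mathcal D_k$, let the builder submit transactions with intensity $\mathcal D-\mathcal D_k$ in every period, and replace the users of $E_k$ in its own blocks. In both cases the mechanism sees an honest run of $\mathcal D$. Below, $\langle\cdot\rangle_T$ refers to that run.

Condition on the blocks and on the mechanism's output. By the colouring property of Poisson processes and the independence of the schedule, a transaction of type $\theta$ belongs to the builder with probability
$$\omega_k(\theta)=\tfrac\alpha2+\tfrac\alpha2\mathbf 1_{E_k}(\theta).$$
So the builder's expected average profit at valuation $w_k$ is $\Pi_k=\langle\omega_k\,w_k\cdot y\rangle_T$. Note that
$$\omega_1+\omega_2=\tfrac32\alpha,\qquad\int\omega_k\,w_k\cdot z^\star d\mathcal D=\kappa\alpha^2+o(\alpha^2).$$

For $x=\Delta+y$, put $t=p^\star\cdot y$, $\xi=x-(p^\star\cdot x)e$ and $d=p^\star\cdot x-U(x)\ge0$. Then $y=z^\star+te+\xi$ and $p^\star\cdot\xi=0$. Thus $w_k\cdot y=w_k\cdot z^\star+t+(w_k-p^\star)\cdot\xi$, and
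$$\frac{\Pi_1+\Pi_2}2\ge\kappa\alpha^2-o(\alpha^2)+\frac34\alpha\langle t\rangle_T-c_2\alpha^2\langle|\xi|\rangle_T .$$
Here $c_2$ and the $o(\alpha^2)$ term depend only on $\mathcal D$.

The welfare loss up to time $T$ is $\ell_T=\langle d\rangle_T-\langle t\rangle_T$. Feasibility gives $\langle t\rangle_T\le p^\star\cdot R_0/T$. Therefore
$$\langle t\rangle_T\ge-\ell_T,\qquad\langle d\rangle_T\le\ell_T+O(1/T),\qquad\langle p^\star\cdot x\rangle_T\le\mathrm{Wf}+O(1/T).$$
On the compact set $\{x\ge0:p^\star\cdot x=1\}$, the function $d$ vanishes only at $e$. By homogeneity, for each $\eta>0$ there is $A_\eta$ with $|\xi|\le\eta\,p^\star\cdot x+A_\eta d$ on $\mathbb R^l_+$. Letting $T\to\infty$, we obtain
$$\max_k\mathrm{MEV}_\alpha(\mathcal M;\mathcal D_k,w_k)\ge\big(\kappa-c_2\eta\mathrm{Wf}-o(1)\big)\alpha^2-\big(\tfrac34+c_2A_\eta\alpha\big)\alpha\,\mathrm{Loss}.$$
Choose $\eta$ small, and then $\alpha$ small. Passing from $w_k$ to $v_k=w_k/|w_k|$ multiplies the MEV by $1+O(\alpha)$, which proves the inequality.

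For sharpness, take the pools of Theorem 3.1(3). Their loss in $\mathcal D$ tends to zero by Theorem 3.1(2), since $U$ is nonnegative and is Lipschitz near the equilibrium bundles. Their MEV tends to $M_\alpha(\mathcal D_k,v_k)$. As $\alpha\to0$ we have $v_k\to p^\star$ and $\mathcal D_k\to\mathcal D$ in total variation, with a common support. The estimates leading to (8) therefore hold uniformly for these economies, and give $M_\alpha(\mathcal D_k,v_k)=\kappa\alpha^2+o(\alpha^2)$. $\square$

**Proof 3.5**: Take a finite list of pairs $(p_j,E_j)$, and let $\bar Y$ be the average of the vectors $Y(p_j,E_j)$. The builder plays the strategies $\sigma(p_j,E_j)$ cyclically, for $T_0$ periods each. The mechanism then sees an honest cycle of stable economies.

If all trades were exactly Walrasian, the builder's average net trade over phase $j$ would converge in $L^1$ to $Y(p_j,E_j)$ as $T_0\to\infty$. Adaptivity therefore gives
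$$\lim_n\limsup_{T_0}\limsup_T\mathbb E|Y_T/T-\bar Y|=0 .$$
The averages $\bar Y$ are dense in the convex hull $\mathcal Y$ of all vectors $Y(p,E)$. A bilinear function on a product of convex sets, one of them compact, satisfies the minimax equality [17]. Hence
$$\liminf_n\mathrm{MEV}^{\min}_\alpha\ge\sup_{Y\in\mathcal Y}\min_{v\in\bar P}v\cdot Y=\inf_{v\in\bar P}\sup_{Y\in\mathcal Y}v\cdot Y .$$
The inner supremum is convex in $v$, and it is finite because $Y\le\int\Delta\,d\mathcal D$ on $\mathcal Y$. So its infimum over $\bar P$ equals its infimum over $P$, where it is $M_\alpha(\mathcal D,v)$.

For the pools, the matching upper bound follows from Theorem 3.1(3), since $\min_jY_{T,j}\le v\cdot Y_T$ for $v\in P$.

To see that they are adaptive, apply Lemma A.2(1) to the union of the supports, with $B=2\max|\Delta|$. Outside $\mathcal S_B$ every user has $\mathbf 1\cdot y>0$, so its trade lowers $|r|$. Any user raises $|r|$ by at most $B$. Thus the reserves of each pool stay bounded in an honest run. Apply (5) to each phase, with the reserves at its start in place of $R_0$, and let $T_0\to\infty$. $\square$

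**Lemma A.4.** Consider the pools of Theorem 3.1(3). For $\tau\ge0$ let
$$m^\tau(p)=\int\big[\alpha(v\cdot z-\tau)^+-v\cdot z\big]d\mathcal D .$$
Its set of maximizers $Q^\tau$ is nonempty and compact. Let $k_T$ be the number of censored users, and suppose that strategies $\sigma_n$ satisfy
$$\liminf_n\liminf_T\frac{\mathbb E[v\cdot Y_T-\tau k_T]}T\ge\max m^\tau .$$
Let $\psi(\theta,p,y)$ be continuous with $|\psi|\le A(1+|y|)$. Then
$$\limsup_n\limsup_T\langle\psi(\theta,\pi,y)\rangle_T\le\sup_{p\in Q^\tau}\int\big[(1-\alpha)\psi(\theta,p,z)+\alpha\bar\psi(\theta,p)\big]d\mathcal D .$$
Here $\bar\psi$ is $\psi(\theta,p,z)$ if $v\cdot z<\tau$, it is $\psi(\theta,p,0)$ if $v\cdot z>\tau$, and it is the larger of the two if $v\cdot z=\tau$.

*Proof.* For small $s\ge0$, the scores
$$f=-v\cdot y+s\psi(\theta,p,y),\qquad g=-\tau+s\psi(\theta,p,0)$$
satisfy the hypotheses of Lemma A.3 with the same $b$ and $c$. Call the resulting function $F_s$, so that $F_0=m^\tau$. By (2) and $\alpha<1$, $F_s$ tends to $-\infty$ at $\partial P$, uniformly in $s$. Hence maximizers $p_s$ exist and lie in a fixed compact set, and their limit points as $s\to0$ belong to $Q^\tau$.

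For $s>0$, Lemma A.3, (7) and the hypothesis give
$$\limsup_n\limsup_T\langle\psi\rangle_T\le\frac{F_s(p_s)-\max F_0}{s}\le\frac{F_s(p_s)-F_0(p_s)}s .$$
The last quotient is at most $\int[(1-\alpha)\psi(\theta,p_s,z)+\alpha\psi_s(\theta)]\,d\mathcal D$, where $\psi_s$ is $\psi(\theta,p_s,z)$ or $\psi(\theta,p_s,0)$ according to which term attains the maximum in $F_s$.

Take $s\to0$ along a sequence with $p_s\to p\in Q^\tau$. The integrands are bounded, and $\limsup\psi_s(\theta)\le\bar\psi(\theta,p)$. Fatou's lemma completes the proof. $\square$

**Proof 4.1**: By Theorem 3.1(3), asymptotically optimal strategies satisfy the hypothesis of Lemma A.4 with $\tau=0$. For the price, take $\psi=\operatorname{dist}(p,Q)$.

For welfare, take $\psi=\pm\max\{U(\Delta+y),U(\Delta)\}$. Concavity gives the growth bound, and the maximum equals $U(\Delta+y)$ for every user. The two signs give the two bounds. $\square$

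**Proof 4.2**: Let $p\in Q$, $\delta=p^\star-p$ and $E=\{p^\star\cdot z(\cdot,p)>0\}$. By (8), $|\delta|\le c_1\alpha$. For small $\alpha$, Proposition 3.2 and stability give
$$\tfrac12\kappa\alpha^2\le m_\alpha(p)\le\alpha|\delta|\int_E|z(\theta,p)|\,d\mathcal D .$$
The integral is bounded, so $|\delta|\ge c\alpha$. The same inequality shows that the integral is at least $\kappa/(2c_1)$.

The gain $U(\zeta)-U(\Delta)$ is continuous and nonnegative, and it is positive where $z\ne0$. By compactness, for each $\eta>0$ there is $A_\eta$ such that $|z|\le\eta+A_\eta[U(\zeta)-U(\Delta)]$ for $p$ near $p^\star$. So the integral of the gain over $E$ is bounded below by a positive constant. Its integral over all types is bounded above.

In the homogeneous case, the $C^2$ function $p^\star\cdot x-U(x)$ attains its minimum $0$ at $\zeta(\theta,p^\star)$. Hence
$$\int U(\zeta(\theta,p))\,d\mathcal D=\mathrm{Wf}+p^\star\cdot Z(p)+O(|\delta|^2)=\mathrm{Wf}+O(\alpha^2).$$
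Insert these estimates into the two bounds of Theorem 4.1. $\square$

**Proof 4.3**: If $|p-p^\star|>c_1\alpha$, then $m^\tau(p)\le m_\alpha(p)<0$ by (8). Otherwise, for a suitable constant $c$, all types satisfy
$$p^\star\cdot z(\theta,p)=(p^\star-p)\cdot z(\theta,p)<c\alpha\le\tau,$$
and so $m^\tau(p)=-p^\star\cdot Z(p)$. Therefore $\max m^\tau=0$ and $Q^\tau=\{p^\star\}$.

The builder's expected average payoff is at most $\alpha N\tau+\mathbb E[v\cdot Y_T-\tau k_T]/T$, and honest building earns $\alpha N\tau$. So asymptotically optimal strategies satisfy the hypothesis of Lemma A.4. Apply it with $\psi=|y-z^\star(\theta)|$. At $p^\star$ every type has $v\cdot z=0<\tau$, so the resulting bound is zero. $\square$
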